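\documentclass[a4paper,11pt]{article}

\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathcal T}
\newcommand{\OO}{\mathcal O}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\DB}{\mathit{DB}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\sug}{\mathsf{sug}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Pair}{\mathsf{Pair}}
\newcommand{\Univ}{\mathsf{Univ}}
\newcommand{\Term}{\mathsf{Term}}
\newcommand{\Ieta}{\langle\DB,\eta\rangle}
\newcommand{\IPhi}{\langle\emptyset,\eta_\Phi\rangle}

\title{Grounded Repairs and Quantified Boolean Formulas:\\
  A Short Proof of $\Sigma^P_2$-Completeness}
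\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  An active integrity constraint describes a forbidden state of a database and suggests
  updates that lead out of it.
  Cruz-Filipe defined grounded repairs for such constraints and showed that their
  existence problem is $\Sigma^P_2$-complete, taking the lower bound from a theorem about
  logic programs.

  We give a short direct proof of this result for finite sets of propositional
  constraints, normal or not.
  The reduction consists of three rule schemes and uses the terms of the input formula
  unchanged.
  The only result we assume is the $\Sigma^P_2$-completeness of $\exists\forall$ Boolean
  formulas.
  The proof extends to function-free constraints with a bounded number of variables per
  rule, where one fixed set of six rules is already hard.
\end{abstract}

\section{Introduction}

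A database that violates its integrity constraints can usually be repaired in many ways.
Active integrity constraints (AICs)~\cite{Flesca2004} guide the choice by attaching
suggested updates to each constraint, and a semantics for AICs says which repairs follow
these suggestions.
The \emph{grounded repairs} of Cruz-Filipe~\cite{CruzFilipe2016} come from the grounded
fixpoints of Bogaerts, Vennekens and Denecker~\cite{Bogaerts2015}.
In plain terms, a repair is grounded if, whenever only a part of it has been carried out,
some violated constraint suggests one of the remaining updates.

The complexity theorem of~\cite{CruzFilipe2016} states that deciding whether a grounded
repair exists is $\Sigma^P_2$-complete.
Its lower bound is obtained indirectly, by passing from quantified Boolean formulas to
logic programs and from these to AICs.
Yet the problem already has the right shape: it asks whether \emph{there is} a repair such
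that \emph{every} proper part of it satisfies the body of a suitable rule.

In this paper we match these two quantifiers directly with those of a formula
$\exists X\,\forall Y\,\varphi$.
The proof rests on one observation.
Over the empty database, a rule that suggests a deletion restricts the repairs but never
supports any of their updates, since these are all insertions.
Such rules can force all of $Y$ into every repair, whatever $\varphi$ is, and leave
$\varphi$ as the only source of support for inserting $Y$.
Groundedness then says that $\varphi$ holds on the proper subsets of $Y$.
Each direction of the reduction takes one paragraph, and we obtain the theorem for finite
sets of propositional AICs, with hardness already for normal AICs over the empty database.

\subparagraph*{Related work.}
Grounded repairs were preceded by founded~\cite{Caroprese2006},
justified~\cite{Caroprese2011} and well-founded repairs~\cite{CEGN2013}.
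They were studied further by Bogaerts and Cruz-Filipe~\cite{Bogaerts2018}, and were
connected to prioritized databases by Bienvenu and Bourgaux~\cite{Bienvenu2023}.

The hardness proof in~\cite{CruzFilipe2016} combines a translation from logic programs to
AICs~\cite{Caroprese2011} with the $\Sigma^P_2$-hardness of the existence of grounded
models~\cite[Theorem~5.7]{Bogaerts2015}.
The latter goes back to a reduction of Denecker, Marek and
Truszczy\'nski~\cite{Denecker2002}, which is the closest ancestor of ours.
They rewrite $\varphi$ into $\varphi'$, replacing $\neg x$ by a new atom $x'$ for each
$x\in X$, and form the program
\[
  x\leftarrow\neg x'\qquad x'\leftarrow\neg x\qquad y\leftarrow\varphi'\qquad
  p\leftarrow\varphi'\qquad q\leftarrow\neg p\wedge\neg q
  \qquad(x\in X,\ y\in Y).
\]
Its analysis begins by determining the fixpoints: $q$ is false, so $p$ is true, so
$\varphi'$ holds, so every $y$ is true; and exactly one of $x$ and $x'$ is true.
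Moving to AICs needs further care.
The natural translation of $a\leftarrow\beta$ is $\beta,\neg a\supset{+a}$, and it disables
the last rule: the program $q\leftarrow\neg q$ has no fixpoint, whereas $\neg q\supset{+q}$
has the grounded repair $\{{+q}\}$ over the empty database.
The article~\cite{Bogaerts2018} avoids the translation by adapting the program to AICs
directly, keeping its auxiliary atoms.\footnote{Our descriptions of the proofs
in~\cite{Bogaerts2018,Bogaerts2015} are from memory. No argument below depends on them.}

From~\cite{Denecker2002} we keep the pairs $x,x'$ and the idea of letting $\varphi$ derive
every $y$, which is a form of the saturation technique of Eiter and
Gottlob~\cite{Eiter1995}.
We dispense with the rules for $p$ and $q$ and the chain of deductions through them, with
the rewriting of $\varphi$, with the classification of fixpoints, and with logic programs
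altogether.
All that remains of $p$ is a vacuous quantifier in the input.
Our deletion rules do the job of the empty-headed constraints allowed
in~\cite{Caroprese2011}, which the syntax of~\cite{CruzFilipe2016} excludes.

\section{Preliminaries}

We use the definitions of~\cite{CruzFilipe2016}, and collect here the ones we need.

\subparagraph*{Grounded fixpoints.}
Let $\OO$ be an operator on the subsets of a set $S$.
A set $\U\subseteq S$ is \emph{grounded} for $\OO$ if, for every $\W\subseteq S$, the
inclusion $\OO(\U\cap\W)\subseteq\W$ implies $\U\subseteq\W$.
A non-deterministic operator returns a family of sets.
In that case groundedness refers to the union of the family, and $\U$ is a fixpoint if it
belongs to the family returned on $\U$.

\subparagraph*{Active integrity constraints.}
A \emph{database} is a set of propositional atoms, read as the truth assignment that makes
exactly those atoms true.
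The \emph{actions} ${+a}$ and ${-a}$ insert and delete the atom $a$, and are called
\emph{dual} to each other.
An AIC is a rule
\[
  \ell_1,\ldots,\ell_n\supset\alpha_1\mid\ldots\mid\alpha_k\qquad(n,k\geq1)
\]
whose \emph{body} consists of literals and whose \emph{head} consists of actions.
The head may contain ${+a}$ only if the body contains $\neg a$, and ${-a}$ only if the body
contains $a$.
The rule is \emph{normal} if $k=1$.

Fix a finite database $\DB$ and a finite set $\eta$ of AICs.
Let $\Act$ be the set of actions that change $\DB$; it contains one action from each dual
pair.
A rule \emph{applies at} $\V\subseteq\Act$ if its body is true after $\V$ has been executed
on $\DB$.
The actions in the heads of the rules that apply at $\V$ are \emph{suggested at} $\V$, and
we write $\sug(\V)$ for the set of these actions.
A \emph{weak repair} for $\Ieta$ is a subset of $\Act$ at which no rule applies, and a
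\emph{repair} is an inclusion-minimal weak repair.

The pair $\Ieta$ induces a non-deterministic operator on the subsets of $\Act$.
Given $\V$, select one head action from each rule that applies at $\V$.
A selected action whose dual is in $\V$ removes that dual from $\V$, and every other
selected action is added to $\V$.
Let $\T(\V)$ be the union of the possible results; if all rules are normal, there is only
one.
A \emph{grounded repair} is a repair that is a grounded fixpoint of this operator.
Every repair is a fixpoint, as there is nothing to select, so the grounded repairs are the
repairs that are grounded for $\T$.

\subparagraph*{Quantified Boolean formulas.}
Let $\Phi=\exists X\,\forall Y\,\varphi$, where $X$ and $Y$ are disjoint finite sets of
atoms and $\varphi$ is a disjunction of \emph{terms}, that is, of conjunctions of literals
over $X\cup Y$.
Then $\Phi$ is true if some $A\subseteq X$ satisfies $A\cup B\models\varphi$ for all
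$B\subseteq Y$.
Deciding this is $\Sigma^P_2$-complete under polynomial-time many-one reductions, even if
each term has at most three literals~\cite{Stockmeyer1976,Wrathall1976}.

\section{Formulas as Constraints}

This section presents the reduction and the theorem.
Complete proofs are in the appendix.

\subparagraph*{Unfolding the definition.}
We first remove the operator from the definition of grounded repair.
The resulting description is essentially the one used in~\cite{CruzFilipe2016}; we prove it
from the definitions.

\begin{lemma}
  \label{lem:unfold}
  A set $\U\subseteq\Act$ is a grounded repair for $\Ieta$ iff
  \begin{itemize}
  \item[\textup{(R)}] no rule applies at $\U$, and
  \item[\textup{(G)}] at every $\V\subsetneq\U$, some action in $\U\setminus\V$ is
    suggested.
  \end{itemize}
  In particular, every action in a grounded repair occurs in a head of $\eta$.
\end{lemma}

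\subparagraph*{The reduction.}
Let $\Phi=\exists X\,\forall Y\,\varphi$.
By adding vacuous quantifiers, we may assume that $X\neq\emptyset$ and that some $y_0\in Y$
does not occur in $\varphi$.
The choices $B=Y$ and $B=Y\setminus\{y_0\}$ then give $\varphi$ the same value, so
\begin{equation}
  \label{eq:proper}
  \text{$\Phi$ is true iff some $A\subseteq X$ satisfies $A\cup B\models\varphi$ for all
    $B\subsetneq Y$.}
  \tag{$*$}
\end{equation}
Take a set of new atoms $X'=\{x'\mid x\in X\}$, and put $x''=x$.

\begin{definition}
  The set $\eta_\Phi$ consists of the following normal AICs, for all $a\in X\cup X'$, all
  $y\in Y$ and all terms $t$ of $\varphi$.
  \begin{align}
    \neg a,\neg a' &\supset{+a} \label{r:choose}\\
    a,\neg y &\supset{-a} \label{r:force}\\
    t,\neg y &\supset{+y} \label{r:test}
  \end{align}
\end{definition}

We use these rules over the empty database.
Then $\Act$ contains only insertions, and we identify a subset of $\Act$ with the set of
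atoms that it inserts.
Rules~\eqref{r:choose} choose an assignment to $X$, rules~\eqref{r:force} demand $Y$
without suggesting it, and rules~\eqref{r:test} suggest the missing part of $Y$ exactly
when $\varphi$ holds.
(If $t$ contains the literal $y$, then rule~\eqref{r:test} never applies, which is
harmless.)

\begin{lemma}
  \label{lem:reduction}
  $\Phi$ is true iff $\IPhi$ has a grounded repair.
\end{lemma}

\begin{example}
  Let $X=\{x\}$, $Y=\{y,y_0\}$ and $\varphi=x\vee\neg y$.
  The repairs are $\{x,y,y_0\}$ and $\{x',y,y_0\}$, one for each value of $x$.
  The first is grounded: a subset without $x$ receives the suggestion ${+x}$, and a subset
  with $x$ satisfies $\varphi$.
  The second is not: its subset $\{x',y\}$ falsifies $\varphi$, and the only action
  suggested there is ${-x'}$.
  The atom $y_0$ is what makes this subset proper.
\end{example}

Lemma~\ref{lem:unfold} gives the upper bound in the theorem of~\cite{CruzFilipe2016}, and
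Lemma~\ref{lem:reduction} gives the lower bound.

\begin{theorem}
  \label{thm:main}
  Given a finite database $\DB$ and a finite set $\eta$ of propositional AICs, it is
  $\Sigma^P_2$-complete to decide whether $\Ieta$ has a grounded repair.
  Hardness holds already when $\DB=\emptyset$ and all rules are normal.
\end{theorem}

\section{Constraints with Variables}

A remark in~\cite{CruzFilipe2016} extends the theorem to AICs with variables, which are
identified there with their sets of closed instances.
If the input is measured by the size of these sets, this is Theorem~\ref{thm:main} itself.
The rules can also be measured as written, provided that each has boundedly many
variables.
We consider atoms without function symbols, and let variables range over the constants in
the input.

\begin{corollary}
  \label{cor:variables}
  For every fixed $k\geq0$, the existence of a grounded repair is $\Sigma^P_2$-complete
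  for function-free AICs with at most $k$ variables per rule.
  Moreover, there is a fixed set of six normal AICs, with at most four variables each, for
  which the problem is $\Sigma^P_2$-complete with the database as the only input.
\end{corollary}

Without a bound on the number of variables, a rule may have exponentially many instances,
and we claim no $\Sigma^P_2$ upper bound in terms of its written size.

\section{Conclusions}

We have proved that the existence of grounded repairs for propositional AICs is
$\Sigma^P_2$-complete, using only the definitions and the standard complete problem for
that class.
In a logic program, an atom belongs to a fixpoint only if some rule derives it, so the
earlier reduction has to force $Y$ by first forcing the formula.
AICs can require an atom without suggesting it, and this makes the detour unnecessary.

The reduction also shows where the difficulty lies.
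The repairs for $\IPhi$ consist of $Y$ and one atom from each pair $x,x'$, whatever
$\varphi$ is.
They are therefore easy to find and to recognize, and the formula matters only in deciding
which of them are grounded.

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:unfold}]
  Let $\V\subsetneq\U$.
  An action in $\U\setminus\V$ has its dual outside $\Act$, so it belongs to $\T(\V)$ iff
  it belongs to $\sug(\V)$.
  Hence (G) fails at $\V$ iff $\T(\V)\cap\U\subseteq\V$.
  If this happens, then $\W=\V\cup(\Act\setminus\U)$ shows that $\U$ is not grounded.
  Conversely, if some $\W$ shows that $\U$ is not grounded, then it happens for
  $\V=\U\cap\W$.
  So (G) says that $\U$ is grounded for $\T$.

  Condition~(R) says that $\U$ is a weak repair, and minimality follows from~(G), by which
  a rule applies at every proper subset of $\U$.
  For the last claim, apply~(G) to $\U\setminus\{\alpha\}$ for each $\alpha\in\U$.
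\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
  Suppose that $\Phi$ is true, take $A$ as in~\eqref{eq:proper}, and let
  \[\U=A\cup\{x'\mid x\in X\setminus A\}\cup Y\,.\]
  This set contains $Y$ and exactly one atom from each pair $x,x'$, so (R) holds.
  To check~(G), let $\V\subsetneq\U$.
  If $\U\setminus\V$ contains some $a\in X\cup X'$, then $\V$ contains neither $a$ nor
  $a'$, and rule~\eqref{r:choose} suggests ${+a}$.
  Otherwise $\V\cap X=A$ and $\V\cap Y\subsetneq Y$.
  Then $\V$ satisfies a term of $\varphi$, and rule~\eqref{r:test} suggests ${+y}$ for any
  $y\in Y\setminus\V$.
  Thus $\U$ is a grounded repair.

  Conversely, let $\U$ be a grounded repair and put $A=\U\cap X$.
  Since no rule~\eqref{r:choose} applies at $\U$ and $X\neq\emptyset$, the set $\U$
  contains some $a\in X\cup X'$.
  Since no rule~\eqref{r:force} applies, $Y\subseteq\U$.
  Given $B\subsetneq Y$, let $\V=(\U\setminus Y)\cup B$, so that
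  $\U\setminus\V=Y\setminus B\neq\emptyset$.
  By~(G), some action ${+y}$ with $y\in Y$ is suggested at $\V$.
  Only rules~\eqref{r:test} have such a head, so $\V$ satisfies a term of $\varphi$.
  As $\V\cap(X\cup Y)=A\cup B$, we get $A\cup B\models\varphi$.
  By~\eqref{eq:proper}, $\Phi$ is true.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  By Lemma~\ref{lem:unfold}, a grounded repair exists iff there is a set $\U\subseteq\Act$
  of actions occurring in $\eta$ such that $\sug(\U)=\emptyset$ and, for all
  $\V\subsetneq\U$, the set $\sug(\V)$ meets $\U\setminus\V$.
  Both quantifiers range over sets of polynomial size, and $\sug$ is computable in
  polynomial time, so the problem is in $\Sigma^P_2$.
  Hardness follows from Lemma~\ref{lem:reduction}, since $\eta_\Phi$ is computable from
  $\Phi$ in polynomial time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variables}]
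  For fixed $k$, the closed instances can be listed in polynomial time, and propositional
  rules are a special case.
  So the first claim follows from Theorem~\ref{thm:main}.

  For the second, take the following six rules, where $j\in\{0,1,2,3\}$ and $L_j$ lists
  $\In(u_i)$ for $1\leq i\leq j$ and $\neg\In(u_i)$ for $j<i\leq3$.
  \begin{align*}
    \Pair(u,v),\neg\In(u),\neg\In(v) &\supset{+\In(u)}\\
    \Pair(u,v),\Univ(w),\In(u),\neg\In(w) &\supset{-\In(u)}\\
    \Term_j(u_1,u_2,u_3),\Univ(w),L_j,\neg\In(w) &\supset{+\In(w)}
  \end{align*}
  By repeating and reordering literals, we may assume that each term of $\varphi$ has
  exactly three, with the positive ones first.
  Let the database consist of $\Pair(a,a')$ for $a\in X\cup X'$, of $\Univ(y)$ for
  $y\in Y$, and of $\Term_j(b_1,b_2,b_3)$ for each term with atoms $b_1,b_2,b_3$ (in this
  order) and $j$ positive literals.

  Only $\In$ occurs in heads, so by Lemma~\ref{lem:unfold} we need to check (R) and~(G)
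  only for sets that insert $\In$-atoms.
  At such sets, all other atoms keep their initial values.
  Discard the closed instances in which one of these atoms is false, erase these atoms
  from the remaining instances, and read $\In(b)$ as $b$.
  The result is $\eta_\Phi$ over the empty database, and Lemma~\ref{lem:reduction} applies.
\end{proof}

\end{document}
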